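\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[square]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\RelErr}{\mathrm{RelErr}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Convergence Proof for Functional Gradient Descent \\ with Adaptive Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent in a function space usually has to be run with finite approximations of its gradients.
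Csillag et al.\ showed that it still converges if each approximation is refined until it passes a relative error test, even when the approximations live in a Banach space larger than the Hilbert space that defines the gradient.
We give a shorter, self-contained proof of their theorem.
The cost of the approximation error and the cost of curvature are both controlled by the length of the step, and one triangle inequality bounds that length.
Descent then takes three lines, with no auxiliary lemma.
We obtain both the $O(1/T)$ stationarity bound and the linear rate under a Polyak-\L{}ojasiewicz condition, with the original assumptions, a slightly better constant, and a slightly wider range of learning rates.
\end{abstract}

\section{Introduction}

Many problems in learning and scientific computing ask for the minimizer of a loss $L$ over a Hilbert space $\Hs$ of functions.
Functional gradient descent (FGD) looks for it by following the gradient $\nabla L$ in that space.
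This gradient rarely has a finite description, so in practice one runs
\begin{equation}\label{eq:update}
    f_{t+1} = f_t - \eta g_t,
\end{equation}
where $g_t$ approximates $\nabla L(f_t)$, for instance by a tree or on a grid.
Such approximations may belong only to a larger Banach space $\B$, whose norm we write $\norm{\cdot}$.

\citet{csillag} refine $g_t$ until its error is certified to be a small fraction of $\norm{g_t}$.
Their main result (Theorem~3.10 there) says that the usual guarantees of gradient descent then hold.
Its proof passes through two lemmas and two propositions.
The bulk of the work lies in tracking two relative errors, one normalized by $\norm{\nabla L(f_t)}$ and one by $\norm{g_t}$, and in translating between them.

This paper shows that \textbf{it is enough to bound the length of the step.}
Suppose that the error is at most $\delta \norm{g_t}$, with $\delta < 1$.
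Two terms in the smoothness inequality work against descent: the error term, which is then at most linear in $\norm{g_t}$, and the curvature term, which is quadratic in $\norm{g_t}$.
Both are handled by substituting
\begin{equation}\label{eq:length}
    \norm{g_t} \leq \frac{\norm{\nabla L(f_t)}}{1-\delta},
\end{equation}
which is the triangle inequality $\norm{g_t} \leq \norm{\nabla L(f_t)} + \delta \norm{g_t}$ rearranged.

The \textbf{contributions} of this paper are the following:
\begin{itemize}
    \item We prove the whole theorem directly from its assumptions, by this one substitution (Theorem~\ref{thm:main}). The proof invokes no outside result.
    \item The resulting descent constant exceeds the original one. It stays positive at the largest learning rate that the original statement allows, where the original constant vanishes.
    \item We show that, for a single step, no larger constant follows from the assumptions used (Proposition~\ref{prop:sharp}). The proof of the theorem does not depend on this.
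\end{itemize}

\paragraph{Related work}
The algorithm, the assumptions and the theorem are due to \citet{csillag}, and we know of no proof other than theirs.
The follow-up work of \citet{cage} quotes their descent lemma without reproving it.
We keep their splitting of the derivative term into a gradient part and an error part.

Our tools are classical in Euclidean optimization; see \citet{survey} for a survey of inexact gradients.
Errors relative to the true gradient were studied by \citet[Section~4.2.3]{polyak87}, and errors relative to the approximation by \citet{carter}.
Inequality~\eqref{eq:length} is a familiar consequence of the latter condition, used for example by \citet{byrd} for strongly convex losses.
Deriving descent from a lower bound on the slope and an upper bound on the length of the direction is also standard \citep{bertsekas}, as is the passage from descent to a linear rate \citep{polyak63,karimi}.
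What we add is the observation that \eqref{eq:length} alone carries the Banach space theorem, with no loss in its constants.

The closest Euclidean analysis is that of \citet{khanh}, who use the same kind of refinement loop.
The short descent estimate in their Theorem~3.2 rests on the identity $\langle \nabla L(f), g \rangle = \norm{g}^2 + \langle \nabla L(f) - g, g \rangle$, which has no counterpart in $\B$.
Their termination argument (Remark~3.1 there) does carry over, and we reuse it in Proposition~\ref{prop:termination}.

\section{Background: derivatives and gradients}

Throughout, $\Hs$ is a real Hilbert space contained in a Banach space $\B$.
We write $\norm{\cdot}$ for the norm of $\B$ and $\norm{\cdot}_*$ for its dual norm, so that $\lvert u(b) \rvert \leq \norm{u}_* \norm{b}$ for $u \in \B^*$ and $b \in \B$.

For a Fr\'echet differentiable functional $L$, we denote by $\D L(f; v)$ its derivative at $f$ along $v$, which is linear and continuous in $v$.
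On $\Hs$, the gradient $\nabla L(f)$ is the vector that represents this derivative: $\D L(f; v) = \langle \nabla L(f), v \rangle_\Hs$ for every $v \in \Hs$.
The quality of a nonzero approximation $g \in \B$ is measured by
\[ \RelErr(g, \nabla L(f)) := \frac{\norm{g - \nabla L(f)}}{\norm{g}}. \]

\section{Method}

Algorithm~\ref{alg:fgd} restates the method under study. We first list the hypotheses of its analysis, and then state the guarantees. Proofs are in Appendix~\ref{sec:proofs}.

\begin{algorithm}[ht]
    \caption{Adaptive FGD \citep{csillag}}\label{alg:fgd}
    \begin{algorithmic}
        \Require starting point $f_0$, learning rate $\eta > 0$, tolerance $\epsilon \in (0,1)$, horizon $T \geq 1$
        \For{$t = 0, \ldots, T-1$}
            \Loop
                \State In the current representation, compute $g_t \in \B$ and a bound $U_t \geq \norm{g_t - \nabla L(f_t)}$
                \State \textbf{if} $(1+\epsilon) U_t < \epsilon \norm{g_t}$ \textbf{then} accept $g_t$ and leave the loop
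                \State Pass to a finer representation
            \EndLoop
            \State $f_{t+1} \gets f_t - \eta g_t$
        \EndFor
        \State \Return $f_T$
    \end{algorithmic}
\end{algorithm}

\subsection{Convergence conditions}

The five assumptions below are those of \citet{csillag}. The constants $K, \alpha, \beta, \mu$ are positive.
The first assumption lets the iterates leave $\Hs$, and the second limits the curvature of the loss.

\begin{assumption}[Extension]\label{as:extension}
    The loss extends to a Fr\'echet differentiable map $\B \to \R$, and its gradient extends to a map $\B \to \B$. The extensions are again written $L$ and $\nabla L$.
\end{assumption}

\begin{assumption}[$K$-smoothness]\label{as:smooth}
    $L(f + v) \leq L(f) + \D L(f; v) + \frac{K}{2} \norm{v}^2$ whenever $f, v \in \B$.
\end{assumption}

The next two take over the role of the inner product. If $\B = \Hs$, they hold with $\alpha = \beta = 1$.

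\begin{assumption}[$\Hs$ descends in $\B$]\label{as:descends}
    $\D L(f; \nabla L(f)) \geq \alpha \norm{\nabla L(f)}^2$ whenever $f \in \B$.
\end{assumption}

\begin{assumption}[Gradient compatibility]\label{as:compat}
    $\norm{\D L(f; \cdot)}_* \leq \beta \norm{\nabla L(f)}$ whenever $f \in \B$.
\end{assumption}

The last one is needed only for the linear rate.

\begin{assumption}[Polyak-\L{}ojasiewicz condition]\label{as:pl}
    With $L^\star = \inf_\Hs L$, one has $2\mu \, (L(f) - L^\star) \leq \norm{\D L(f; \cdot)}_*^2$ whenever $f \in \B$.
\end{assumption}

Given a bound $\delta \in [0,1)$ on the relative errors, our descent constant is
\begin{equation}\label{eq:rho}
    \rho := \alpha - \frac{\beta \delta}{1-\delta} - \frac{K \eta}{2 (1-\delta)^2},
\end{equation}
and all we ask of $\delta$ and $\eta$ is that $\rho > 0$.
The original theorem asks instead that
\begin{equation}\label{eq:range}
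    0 < \delta < \min\Bigl\{ \frac{1}{2}, \frac{\alpha}{\alpha+\beta} \Bigr\},
    \qquad
    0 < \eta \leq \bar\eta := \frac{2 (\alpha - (\alpha+\beta) \delta)}{K (1 + 2\delta)},
\end{equation}
with $\eta < \bar\eta$ for the linear rate, and its proof produces the constant
\[ r_0 := \alpha - \frac{K\eta}{2} - \Bigl( \beta + \frac{3}{2} K \eta \Bigr) \frac{\delta}{1-\delta}. \]

\subsection{Guarantees for adaptive representations}

The refinement loop ends once the error bound is small enough, unless the iterate is already stationary.

\begin{proposition}[Termination]\label{prop:termination}
    Algorithm~\ref{alg:fgd} accepts $g_t$ whenever $(1+2\epsilon) U_t < \epsilon \norm{\nabla L(f_t)}$.
    Hence its inner loop ends if $\nabla L(f_t) \neq 0$ and refinement drives $U_t$ to zero.
    If $\nabla L(f_t) = 0$, no approximation is accepted.
\end{proposition}

The last case is not set apart in the original analysis, but it leaves nothing to optimize.
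There $\D L(f_t; \cdot) = 0$ by Assumption~\ref{as:compat}, and $L(f_t) \leq L^\star$ under Assumption~\ref{as:pl}.

We can now state the main result.

\begin{theorem}\label{thm:main}
    Let Assumptions~\ref{as:extension}--\ref{as:compat} hold, and let $f_0, \ldots, f_T$ be generated by Algorithm~\ref{alg:fgd}.
    \begin{enumerate}
        \item[(i)] \textbf{Relative error.} Every accepted $g_t$ satisfies
        \[ \RelErr(g_t, \nabla L(f_t)) \leq \frac{\epsilon}{1+\epsilon} < \frac{1}{2}. \]
    \end{enumerate}
    Suppose further that $L \geq L^\star$ on $\B$, and let $\delta \in [0,1)$ be any upper bound on these relative errors.
    \begin{enumerate}
        \item[(ii)] \textbf{Stationarity.} Whenever $0 < r \leq \rho$,
        \[ \min_{0 \leq t < T} \norm{\nabla L(f_t)}^2 \leq \frac{L(f_0) - L^\star}{T \eta r}. \]
        \item[(iii)] \textbf{Linear rate.} If Assumption~\ref{as:pl} holds with this $L^\star$, then whenever $0 < r \leq \rho$,
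        \[ L(f_T) - L^\star \leq [1 - 2 \eta \beta^{-2} \mu r]^T \, \bigl( L(f_0) - L^\star \bigr). \]
        \item[(iv)] \textbf{Constants.} Under \eqref{eq:range} we have $\rho > r_0 \geq 0$, with $r_0 = 0$ exactly when $\eta = \bar\eta$.
    \end{enumerate}
\end{theorem}

This contains Theorem~3.10 of \citet{csillag}.
By (iv), one may take $r = \rho$ on the whole range \eqref{eq:range}, and $r = r_0$ wherever $r_0$ is positive.
Their paper uses the letter $\epsilon$ both for the tolerance and for our $\delta$.
By (i), both $\delta = \epsilon$ and $\delta = \epsilon/(1+\epsilon)$ are allowed, so either reading is covered.

The proof of (ii) and (iii) uses nothing about the algorithm beyond \eqref{eq:update} and $\norm{g_t - \nabla L(f_t)} \leq \delta \norm{g_t}$.
Both bounds therefore also hold for a run that reaches a zero gradient and is continued with $g_t = 0$.

\section{Comparison with the original analysis}

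\subsection{Steps removed}

Write $G = \norm{\nabla L(f_t)}$ and $E = \norm{g_t - \nabla L(f_t)}$.
The original descent argument bounds $\norm{g_t}^2$ by $(G + E)^2$, expands the square, and factors out $G^2$, with a convention for division by zero.
This leaves a quadratic in $E/G$, which is linearized under the side condition $E \leq G$.
A second triangle inequality bounds $E/G$ by $\RelErr/(1 - \RelErr)$, after which the side condition is verified.
Finally, each convergence proposition passes to a uniform constant by the monotonicity of $x/(1-x)$.

The proof of Theorem~\ref{thm:main} never forms the ratio $E/G$, and substituting \eqref{eq:length} replaces all of these steps.
The threshold $\delta < 1/2$ plays no part in descent. It enters only in (iv), to compare the two constants.
The final summation and recursion are the standard ones in both proofs.

\subsection{The descent constant}

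For $\delta = \epsilon/(1+\epsilon)$, the two constants read
\[
    \rho = \alpha - \beta\epsilon - \frac{K\eta}{2} (1+\epsilon)^2,
    \qquad
    r_0 = \alpha - \beta\epsilon - \frac{K\eta}{2} (1+3\epsilon).
\]
The range of learning rates thus grows by the modest factor $(1+3\epsilon)/(1+\epsilon)^2 \in (1, 9/8]$.
For a single step, there is nothing further to gain from Assumptions~\ref{as:extension}--\ref{as:compat}.
In the next statement, the condition $\alpha \leq \beta$ is no restriction, since the assumptions force it once some gradient is nonzero.

\begin{proposition}[One-step sharpness]\label{prop:sharp}
    Let $0 < \alpha \leq \beta$, $K > 0$ and $\delta \in [0,1)$.
    There is an instance of Assumptions~\ref{as:extension}--\ref{as:compat}, with $f, g \in \B$, such that $\norm{\nabla L(f)} = 1$, $\RelErr(g, \nabla L(f)) = \delta$, and
    \[ L(f) - L(f - \eta g) = \eta \rho \qquad \text{for every } \eta > 0. \]
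\end{proposition}

The example uses a non-Euclidean norm and the freedom to choose the extended gradient.
We do not claim that the $T$-step rates are optimal.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    (i) Acceptance gives $\norm{g_t - \nabla L(f_t)} \leq U_t < \frac{\epsilon}{1+\epsilon} \norm{g_t}$, and $\frac{\epsilon}{1+\epsilon} < \frac12$ because $\epsilon < 1$.

    Now put $G_t = \norm{\nabla L(f_t)}$ and $\Delta_t = L(f_t) - L^\star \geq 0$.
    The triangle inequality gives $\norm{g_t} \leq G_t + \delta \norm{g_t}$, that is, $\norm{g_t} \leq G_t/(1-\delta)$. Therefore
    \begin{align*}
        \frac{\Delta_t - \Delta_{t+1}}{\eta}
        &\geq \D L(f_t; \nabla L(f_t)) + \D L(f_t; g_t - \nabla L(f_t)) - \tfrac{K\eta}{2} \norm{g_t}^2
            && \text{(Assumption~\ref{as:smooth})} \\
        &\geq \alpha G_t^2 - \beta \delta \, G_t \norm{g_t} - \tfrac{K\eta}{2} \norm{g_t}^2
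            && \text{(Assumptions~\ref{as:descends}, \ref{as:compat})} \\
        &\geq \rho \, G_t^2
            && \text{(bound on $\norm{g_t}$).}
    \end{align*}

    (ii) Since $0 < r \leq \rho$, summing over $t < T$ gives $T \eta r \min_{t<T} G_t^2 \leq \Delta_0 - \Delta_T \leq \Delta_0$.

    (iii) Assumptions~\ref{as:pl} and \ref{as:compat} give $2\mu \Delta_t \leq \beta^2 G_t^2$, so $\Delta_{t+1} \leq q \Delta_t$ with $q = 1 - 2\eta\beta^{-2}\mu r$.
    If $q \geq 0$, iterate.
    If $q < 0$, then $0 \leq \Delta_{t+1} \leq q \Delta_t \leq 0$ for every $t < T$, and both sides of the claim are zero.

    (iv) For $0 < \delta < \frac12$ we have $(1+2\delta)(1-\delta) = 1 + \delta(1-2\delta) > 1$. Hence
    \[
        \rho
        > \alpha - \frac{\beta\delta}{1-\delta} - \frac{K\eta \, (1+2\delta)}{2(1-\delta)}
        = r_0
        = \frac{K (1+2\delta)}{2(1-\delta)} \, (\bar\eta - \eta). \qedhere
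    \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:termination}]
    Under the stated condition, $\epsilon \norm{g_t} \geq \epsilon \norm{\nabla L(f_t)} - \epsilon U_t > (1+\epsilon) U_t$.
    If instead $\nabla L(f_t) = 0$, then $U_t \geq \norm{g_t}$ and the test fails.
\end{proof}

\subsection{The example for one-step sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
    Let $\B = \R^2$ with the maximum norm, and let $\Hs = \R \times \{0\}$ with $\langle (x,0), (x',0) \rangle_\Hs = \beta x x'$.
    Writing $s_+ = \max\{s, 0\}$ and $m = 1 + K (y-1)_+ / \beta$, define
    \[
        L(x,y) = \beta x + \frac{K}{2} (y-1)_+^2,
        \qquad
        \nabla L(x,y) =
        \begin{cases}
            (1, 0) & \text{if } y < 1, \\
            (\alpha/\beta, -1) & \text{if } y = 1, \\
            (m, m) & \text{if } y > 1.
        \end{cases}
    \]
    On $\Hs$ this is the Hilbert gradient, and $s \mapsto s_+^2/2$ has a $1$-Lipschitz derivative, so Assumptions~\ref{as:extension} and \ref{as:smooth} hold.
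    At every $f = (x,y)$ we have $\norm{\nabla L(f)} = m$ and $\norm{\D L(f; \cdot)}_* = \beta m$, which gives Assumption~\ref{as:compat}.
    In the three cases, $\D L(f; \nabla L(f))/m^2$ equals $\beta$, $\alpha$ and $\beta$, which gives Assumption~\ref{as:descends}.

    Take $f = (0,1)$ and $g = (\alpha/\beta - \theta, \, -1-\theta)$, where $\theta = \delta/(1-\delta)$.
    Then $\norm{\nabla L(f)} = 1$, $\norm{g - \nabla L(f)} = \theta$ and $\norm{g} = 1 + \theta$, so the relative error is $\delta$. Finally,
    \[
        L(f) - L(f - \eta g) = \eta (\alpha - \beta\theta) - \frac{K\eta^2}{2} (1+\theta)^2 = \eta \rho. \qedhere
    \]
\end{proof}

\end{document}
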